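# A Residual Tensor Method for Large-Scale Cognitive Diagnosis and Its Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive diagnosis models explain the binary responses of $N$ subjects to $J$ items by $K$ binary attributes. They have $2^K$ latent classes, so the tensor power method of latent class analysis needs exponentially many items. Exhaustive search needs only $J\gg K$. This paper determines how many items a polynomial-time method needs. The answer depends on the *order* $r$ of the items, which is their degree of attribute interaction after an unknown monotone link. Methodologically, we fit the items one at a time so that the low-order moment tensors of the residuals vanish. Theoretically, we prove that this estimates the response probabilities consistently when $N\gg\log J$ and $J\ge K^{r/2+\epsilon}$ for $r\ge2$, or $J\gg K$ for $r=1$. The Q-matrix and the attribute profiles are unknown and arbitrary, and the probability matrix may have full rank. For $r\ge3$, under a standard hardness hypothesis on noisy parities, no polynomial-time estimator is consistent with $K^{r/2-\epsilon}$ items. Under identification conditions, the same exponent governs exact recovery of the whole model.

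## 1 Introduction

Cognitive diagnosis models (CDMs) describe each subject by the mastery or non-mastery of several attributes. A Q-matrix records which attributes each item requires (Tatsuoka, 1983). Examples include the DINA model (Junker and Sijtsma, 2001), the DINO model (Templin and Henson, 2006), and the general models of Henson et al. (2009) and de la Torre (2011). We consider the regime in which $N$, $J$ and $K$ all grow and the Q-matrix is unknown.

Zeng, Gu and Xu (2023) studied large-scale latent class analysis from two sides. They computed estimates by initializing EM with the tensor power method of Anandkumar et al. (2014), and they proved consistency of the joint maximum likelihood estimator (joint MLE). With $L$ classes, their algorithm requires $J\ge3L$, whereas their error bound involves only $\log L$. They closed by asking for an efficient tensor-based procedure for CDMs. There $L=2^K$, so the two sides of their analysis are exponentially far apart. This leads to two questions.

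The first question is whether a general CDM can be estimated in polynomial time. Gu and Xu (2023) proved consistency of the joint MLE for growing $K$. They assumed that every attribute has pure items, which require that attribute alone, and that all $2^K$ profiles occur. Their algorithms are approximations to the joint MLE. The spectral method of Lyu and Gu (2025) attains the optimal clustering error, but its rank condition means $J\ge2^K$ here. Li et al. (2022) learn large Q-matrices with restricted Boltzmann machines, without a global convergence guarantee. Efficient algorithms exist for special response functions, such as noisy-or networks with independent latent variables (Arora et al., 2017) and additive binary feature models (CRYSTAL, 2026). For general items, Kivva et al. (2021), Gu (2025) and Lee and Gu (2025) give identifiability results at the population level.

The second question is whether efficient computation requires a longer test. Suppose each item requires at most $s$ attributes. Exhaustive search is then consistent when $J\gg K$ and $N\gg\log K$. The probability matrix has rank $O(K^s)$, so singular value thresholding (Chatterjee, 2015) is consistent when both $N$ and $J$ are much larger than $K^s$. With fewer items the centered columns can be mutually orthogonal, and there is no low-rank structure to use.

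We answer both questions. Our method makes the moment tensors of the *residuals* nearly zero. We prove that only a limited number of such residuals can remain correlated with the attributes, whatever the Q-matrix is. For bounded $s$ and $N\gg\log J$, the resulting test lengths are as follows.

| Items | Sufficient in polynomial time | Insufficient in polynomial time |
|---|---|---|
| Order 1, including DINA, DINO and main-effect models | $J\gg K$ | $J=O(K)$ |
| Order 2, including all monotone items with $s\le3$ | $J\ge K^{1+\epsilon}$ | $J=O(K)$ |
| Order $r\ge3$ | $J\ge K^{r/2+\epsilon}$ | $J=\lfloor K^{r/2-\epsilon}\rfloor$, under Hypothesis 1 |

Under identification conditions we also recover $K$, the Q-matrix and every profile exactly, with the same exponent.

Section 2 defines the model and the order of an item. Section 3 presents the tensor structure and the estimation procedures. Section 4 states their guarantees and the lower bounds, and Section 5 discusses limitations. The proofs of the theorems are in the appendices.

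## 2 Cognitive Diagnosis Models with Binary Responses

### 2.1 Attribute Profiles as Fixed Effects

Write $[n]=\{1,\dots,n\}$ and assume $N,J\ge2$. Subject $i$ has a fixed unknown profile $x_i\in\{-1,1\}^K$, where $1$ denotes mastery. The responses $R_{i,j}$ are independent Bernoulli variables with means $P_{i,j}=\theta_j(x_i)$.

Let $S_j\subseteq[K]$ be the set of attributes on which $\theta_j$ depends. The Q-matrix has entries $q_{j,k}=I(k\in S_j)$. An item is *monotone* if $\theta_j$ is nondecreasing in every coordinate.

We use the sign coding
$$Y_{i,j}=2R_{i,j}-1,\qquad f_j=2\theta_j-1,\qquad \mu_{i,j}=f_j(x_i).$$
The columns of these arrays are $Y_j,\mu_j\in\mathbb R^N$, and $X_k=(x_{i,k})_{i\le N}$ is the column of attribute $k$. Products and functions of columns are taken entrywise. We write $x^F=\prod_{k\in F}x_k$ and $X^F=\prod_{k\in F}X_k$. For columns, $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$.

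### 2.2 The Order of an Item

**Definition 1.** Item $j$ has *order at most $r$, with bound $B\ge1$,* if
$$f_j(x)=\sigma_j(p_j(x)),\qquad p_j(x)=\sum_{F\subseteq S_j,\ |F|\le r}c_{j,F}\,x^F,\qquad\sum_F|c_{j,F}|\le B,$$
where $\sigma_j:\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz.

The links are unknown and may differ between items. For sparse items, the quantitative requirements hold automatically.

**Lemma 1.** *Suppose $|S_j|\le s$. The following hold with a bound $B$ depending only on $s$.*

*(a) If a polynomial $p$ of degree at most $r$ in the attributes of $S_j$ satisfies $p(x)>p(x')$ whenever $f_j(x)>f_j(x')$, then the item has order at most $r$.*

*(b) Every item has order at most $s$. Every monotone item has order at most $\max(1,s-1)$.*

*Proof.* (a) There are finitely many weak orderings of the patterns on at most $s$ attributes. For each ordering that admits such a polynomial, fix one, scaled so that its distinct values differ by at least 2. Then $f_j$ is a nondecreasing function of it, and linear interpolation gives a 1-Lipschitz link.

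(b) The first claim follows by taking $p=f_j$. For the second, assume $|S_j|\ge2$. List the patterns in nonincreasing order of $f_j$, breaking ties in favor of more mastered attributes. The first pattern masters everything, and the next two each lack exactly one attribute.

Take any function that strictly decreases along the list. The coefficient of $x^{S_j}$ is positive in the indicator of the first pattern and negative in the indicator of the first three. Adding a nonnegative multiple of one of these indicators cancels the top coefficient and preserves the strict decrease. Now apply (a). ∎

DINA and DINO items are nondecreasing functions of $\sum_{k\in S_j}x_k$, so they have order 1. So do main-effect items under the identity, log or logit link.

## 3 Estimation Procedures

Section 3.1 gives the structural result behind the method. Section 3.2 estimates the response probabilities, and Section 3.3 recovers the discrete parameters.

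### 3.1 Tensor Structure of the Residuals

Call sign vectors $V_1,\dots,V_m\in\{-1,1\}^N$ *$(D,\gamma)$-orthogonal* if
$$\Big|\frac1N\sum_{i=1}^N\prod_{j\in T}V_{i,j}\Big|\le\gamma\qquad\text{for all }T\subseteq[m]\text{ with }1\le|T|\le D.$$
Thus their moment tensors up to order $D$ are small at all entries with distinct indices. We fix a tensor order $D$ and an exponent $\kappa$ by
$$(D,\kappa)=(2,1)\ \text{ if }r=1,\qquad(D,\kappa)=\Big(8\ell,\ \frac r2+\frac r\ell\Big)\ \text{ if }r\ge2,\tag{1}$$
where $\ell\ge4$ is any even integer.

**Theorem 1.** *Let $0<\eta\le1$ and $X_1,\dots,X_K\in[-1,1]^N$. Suppose $V_1,\dots,V_m$ are $(D,(\eta/2)^D)$-orthogonal. Suppose that for each $j$ there is $F_j\subseteq[K]$ with $|F_j|\le r$ and $|\langle V_j,X^{F_j}\rangle|\ge\eta$. Then*
$$m\le C\eta^{-D}K^\kappa,$$
*where $C$ depends only on $r$ and $D$.*

Pairwise orthogonality would give only $m=O(K^r)$ for fixed $\eta$. The higher-order tensors nearly halve the exponent. The tolerance $(\eta/2)^D$ does not depend on $K$, which is why logarithmically many subjects suffice.

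### 3.2 Residual Tensor Method

Set
$$\lambda=1\Big/\Big\lceil\{N/\log(NJ)\}^{1/4}\Big\rceil,\qquad\mathcal G=\lambda\mathbb Z\cap[-1,1].$$
Let $\operatorname{sgn}(0)=1$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. The algorithm has an optional input $\mathcal H$, a finite family of maps from $[-1,1]$ to $\{-1,1\}$. It is empty except in Section 3.3.

**Algorithm 1 (residual tensor method of order $D$).** Start with an empty pool of sign vectors. For each item $j$ in turn, do the following.

1. Let $\Phi_j$ contain all products of at most $D-1$ pool vectors, including the all-ones vector. Set $u=0\in\mathbb R^N$.
2. While some $\phi\in\Phi_j\cup\{\operatorname{sgn}(u-t):t\in\mathcal G\}$ has $|\langle Y_j-u,\phi\rangle|>\lambda$, update
$$u\leftarrow\operatorname{clip}\big(u+\lambda\operatorname{sgn}(\langle Y_j-u,\phi\rangle)\,\phi\big).$$
3. Set $\hat\mu_j=u$ and $\hat P_{i,j}=(1+\hat\mu_{i,j})/2$.
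4. Draw independent signs $V_{i,j}$ with means $(Y_{i,j}-\hat\mu_{i,j})/2$. Add $V_j$ and all $h(\hat\mu_j)$, $h\in\mathcal H$, to the pool.

The entries of $u$ stay in $\mathcal G$. Each update reduces $\|Y_j-u\|^2$ by at least $\lambda^2$, since clipping cannot increase the distance to $Y_j$. Hence there are at most $\lambda^{-2}$ updates per item. For fixed $D$ and $\mathcal H$, the total cost is $O(N^2J^D)$. The algorithm does not use $K$, $B$ or the Q-matrix.

### 3.3 Recovering the Q-Matrix and the Profiles

The next procedure uses the constants $r,s,\delta,\rho,\epsilon$ of Theorem 3, but not $K$.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on the functions of degree at most $2s$ on $\{-1,1\}^K$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le s$. Minimizing a linear objective over pseudo-expectations is a bounded, strictly feasible semidefinite program of size $K^{O(s)}$.

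**Algorithm 2.**

1. *Response probabilities.* Use (1) with an even $\ell\ge\max(4,2r/\epsilon)$. Divide $[-1,1]$ into $\lceil4/\delta\rceil$ equal intervals, and let $\mathcal H$ contain all sign functions that are constant on each. Give the items independent uniform times in $[0,1]$. Run Algorithm 1 with order $(r+1)D$ twice, in increasing and in decreasing time. Keep the first fit for items with time above $1/2$ and the second fit for the others.

2. *Candidate attributes.* Call subject $i$ *typical* for item $j$ if at least $\rho N/2$ entries of $\hat\mu_j$ lie within $\delta/4$ of $\hat\mu_{i,j}$. Put two typical subjects in the same cell if their fitted values differ by at most $\delta$. Put the other subjects in any one cell. The *candidates* of item $j$ are the nonconstant sign vectors that are constant on its cells.

3. *Q-matrix.* Call two candidates equivalent if they differ in fewer than $\rho N/2$ entries. For each equivalence class, record the set of items that have a candidate in it. The distinct inclusion-maximal sets are the estimated columns of the Q-matrix. For each column, choose a candidate $\tilde X_k$ from a class with that item set. For each pattern $z$ on the attributes of item $j$, let $\tilde f_j(z)$ be the mean of $\hat\mu_{i,j}$ over the subjects to whom the $\tilde X_k$ assign $z$.

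4. *Profiles.* List the patterns $z_1,z_2,\dots$ of item $j$ in increasing order of $\tilde f_j$. Among polynomials of degree at most $r$ in its attributes with $p(z_{t+1})-p(z_t)\ge1$ for all $t$, let $\hat p_j$ have the smallest sum of squared coefficients. Define $\Psi_j(z_1)=0$ and
$$\Psi_j(z_{t+1})-\Psi_j(z_t)=\frac{\tilde f_j(z_t)+\tilde f_j(z_{t+1})}2\,\{\hat p_j(z_{t+1})-\hat p_j(z_t)\}.$$
For each subject, put $\mathcal L_i(x)=\sum_j\{\Psi_j(x)-Y_{i,j}\hat p_j(x)\}$. Minimize $\tilde{\mathbb E}\mathcal L_i$ to additive accuracy 1, and set $\hat x_{i,k}=\operatorname{sgn}(\tilde{\mathbb E}x_k)$.

5. *Item parameters.* Estimate $\theta_j(z)$ by the mean response of the subjects whose estimated pattern is $z$.

The algorithm stops with an arbitrary output if a step is undefined or an item receives more than $s$ attributes.

## 4 Consistency and the Computational Threshold

We measure the error by
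$$\operatorname{MSE}(\hat P)=\frac1{NJ}\sum_{i,j}(\hat P_{i,j}-P_{i,j})^2.$$

As a benchmark, suppose $|S_j|\le s$ and ignore computation. The possible matrices $P$ lie in at most $2^{NK}(K+1)^{sJ}$ subspaces, each of dimension at most $2^sJ$. The usual net argument shows that least squares over their union has risk $O(K/J+\log(2K)/N)$.

Neither dimension can be much smaller. If $J=O(K)$, a test with boundedly many pure items per attribute cannot determine the profiles. If $N\le\log_2K$, every matrix with entries in $\{1/4,3/4\}$ arises from a CDM with pure items.

Our main theorem makes no assumption on the profiles or the Q-matrix.

**Theorem 2.** *Suppose all items have order at most $r$ with bound $B$, and let $(D,\kappa)$ be as in (1). There is a constant $C=C(r,D)$ such that Algorithm 1 satisfies the following with probability at least $1-1/(NJ)$. For every $t\ge CB\lambda^{1/D}$,*
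$$\#\Big\{j:\frac1N\sum_i(\hat P_{i,j}-P_{i,j})^2>t\Big\}\le C(B/t)^DK^\kappa.\tag{2}$$
*Consequently,*
$$\operatorname{MSE}(\hat P)\le CB\left\{\Big(\frac{K^\kappa}J\Big)^{1/D}+\Big(\frac{\log(NJ)}N\Big)^{1/(4D)}\right\}.\tag{3}$$
*The same holds for continuous profiles $x_i\in[-1,1]^K$.*

The bound (2) does not grow with $J$. The last assertion covers multidimensional item response models with bounded traits, $\ell_1$-bounded loadings and unknown links. Combining the theorem with Lemma 1 gives the following.

**Corollary 1.** *Fix $s$ and $\epsilon>0$. Suppose $|S_j|\le s$, $K\to\infty$ and $N/\log J\to\infty$. A polynomial-time estimator has $\operatorname{MSE}(\hat P)\to0$ in probability in each of these cases:*

*(a) the items are any mixture of DINA, DINO and main-effect items, and $J/K\to\infty$;*

*(b) the items are monotone, $s\le3$, and $J\ge K^{1+\epsilon}$;*

*(c) the items have order at most $r\ge2$, and $J\ge K^{r/2+\epsilon}$. One may always take $r=\max(2,s)$.*

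Recovering the attributes themselves requires identification conditions. Let $I_k=\{j:k\in S_j\}$, $d_k=|I_k|$ and $d=\min_kd_k$.

**Assumption 1.** Every item has $|S_j|\le s$ and order at most $r$. The values of $\theta_j$ at distinct patterns on $S_j$ differ by at least $\delta$.

**Assumption 2.** Every pattern on every set of at most $2s$ attributes occurs in at least $\rho N$ subjects.

**Assumption 3.** $I_k\not\subseteq I_{k'}$ for all $k\ne k'$.

The gap in Assumption 1 is the constant-gap case of the condition that Gu and Xu (2023) impose on multi-parameter items. Assumption 2 allows dependent attributes and $N\ll2^K$. Assumption 3 is the subset condition of Kivva et al. (2021) and Lee and Gu (2025), and it does not require pure items.

**Theorem 3.** *Fix $2\le r\le s$ and $\delta,\rho,\epsilon\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Suppose Assumptions 1–3 hold and*
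$$N\ge C\log J,\qquad d\ge CK^{r/2-1}\{K^\epsilon+\log(NJ)\}.\tag{4}$$
*Then, with probability at least $1-1/(NJ)$, Algorithm 2 recovers $K$, the Q-matrix and all $N$ profiles exactly, up to permuting the attributes and reversing their signs. It runs in polynomial time.*

On this event the item estimates equal the MLE computed with the true Q-matrix and profiles. If the items are monotone, the $\tilde f_j$ also determine the signs. For a balanced design and polynomial $N$, condition (4) asks for $J$ of order $K^{r/2+\epsilon}$.

We next show that this exponent cannot be lowered. A *noisy $q$-parity* of $x\in\{-1,1\}^K$ is a pair $(F,b)$, where $F$ is a uniform $q$-subset of $[K]$ and $b$ is a sign with conditional mean $x^F/2$.

**Hypothesis 1.** Fix $r\ge3$ and $\epsilon>0$. Draw $x$ uniformly. Draw $\lfloor K^{r/2-\epsilon}\rfloor$ independent noisy $r$-parities of $x$ and equally many noisy $(r+1)$-parities. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing these data from data in which all the signs are independent and uniform.

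This is a form of the usual hardness assumption for random constraint satisfaction and sparse noisy parities (Feige, 2002; Alekhnovich, 2003; Feldman et al., 2018). It is unproved. The evidence for it includes lower bounds for statistical query algorithms (Feldman et al., 2018) and for sum-of-squares refutation (Kothari et al., 2017).

**Theorem 4.** *Assume Hypothesis 1. Let $r\ge3$, $0<\epsilon<r/2-1$ and $J=\lfloor K^{r/2-\epsilon}\rfloor$. Let $N$ be any polynomially bounded, efficiently computable function of $K$. The following hold even for estimators that are given the Q-matrix and all the $\theta_j$.*

*(a) Every polynomial-time estimator satisfies*
$$\liminf_{K\to\infty}\ \sup\ \mathbb E\operatorname{MSE}(\hat P)\ge\frac1{128r^2}.$$
*The supremum is over monotone CDMs with order at most $r$, $B=1$ and $s=2r$. The same bound holds over all CDMs with $s=r$.*

*(b) There are $\delta,\rho,C>0$, depending only on $r$, such that the following holds when $N\ge C\log K$. For every polynomial-time estimator and all large $K$, some model satisfying Assumptions 1–3, with $s=r+1$ and $d\ge K^{r/2-1-\epsilon}$, has its profiles recovered with probability less than $1/2$.*

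The $(r+1)$-parities are used only in part (b), and only for even $r$. When $N\gg\log K$, least squares is consistent throughout the range of part (a). The obstruction is therefore computational.

We now relate the arguments to earlier work. The closest results to Theorem 1 are those of Korten et al. (2025) and Guruswami et al. (2025). They show that almost independent signs are far from the range of a local map with more than about $K^{r/2}$ outputs. The main theorem of the latter paper loses only logarithmic factors in that count. However, it requires independence of logarithmic order with inverse-polynomial tolerance, which would cost quasi-polynomial time and polynomially many subjects here. Theorem 1 needs only constant order and constant tolerance. Its walk count resembles the even-cover bounds of Naor and Verstraëte (2008). Our treatment of odd degrees follows the decompositions of Guruswami et al. (2022) and Hsieh et al. (2023).

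Algorithm 1 combines the next-bit argument of Yao (1982) with calibrated boosting (Hébert-Johnson et al., 2018; Gopalan et al., 2023). The use of calibration to handle an unknown link appears in Gollakota et al. (2023). The exponent $r/2$ is familiar from tensor completion (Barak and Moitra, 2016) and from semirandom planted constraints (Guruswami et al., 2023). In those problems the hypergraph is observed, which corresponds to knowing the Q-matrix. Hazan and Ma (2016) used related relaxations for improper dictionary learning. The loss $\mathcal L_i$ is a discrete version of the matching loss of Auer et al. (1995).

## 5 Discussion

For CDMs of order $r$, the exponent of the test length needed in polynomial time is $\max(1,r/2)$. The upper bound is unconditional, and the lower bound for $r\ge3$ rests on Hypothesis 1. Theorem 2 uses no knowledge of the items, while Theorem 4 grants complete knowledge of them. Knowing the Q-matrix and the item parameters therefore does not improve the exponent.

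The results are theoretical, and we report no simulations. For order 1, Algorithm 1 uses only pairwise residual moments. For higher orders, its running time has degree of order $r/\epsilon$ and the constants are large. We do not claim that the powers in (3) are optimal. Theorem 3 excludes items with tied response probabilities, such as multi-attribute DINA items, although Theorem 2 covers them. For monotone items with $s\ge4$, the best exponent as a function of $s$ alone remains open.

## Appendix 1: Proof of Theorem 1

**Outline of proof idea.** Few nearly orthogonal variables can correlate with a single variable (Step 1). If $m$ were large, products along walks in a graph would give too many such variables (Step 2). Step 3 constructs the graph for even $r$, and Steps 4 and 5 treat odd $r$.

Regard the columns as random variables under the uniform distribution on subjects, and write $V^T=\prod_{j\in T}V_j$. Enlarge the probability space and replace the $X_k$ by conditionally independent signs with the same conditional means. This preserves every $\mathbb E[V_jX^F]$, so we may assume that the $X_k$ are signs.

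**Step 1.** We begin with a Bessel inequality.

**Lemma 2.** *Let $U_1,\dots,U_n$ be random signs with $|\mathbb EU_aU_b|\le\eta^2/2$ for $a\ne b$. If $|Z|\le1$ and $|\mathbb EU_aZ|\ge\eta$ for all $a$, then $n\le2/\eta^2$.*

*Proof.* Change signs so that $\mathbb EU_aZ\ge\eta$. Then $n^2\eta^2\le\mathbb E(\sum_aU_a)^2\le n+n^2\eta^2/2$. ∎

For $r=1$ there are $K+1$ monomials. Hence $m\le2(K+1)/\eta^2$, which proves that case.

**Step 2.** The main estimate concerns labeled graphs.

**Lemma 3.** *Let $\ell\ge4$ be even, and let the random signs $V_j$ be $(4\ell,\eta^{2\ell}/8)$-orthogonal. Consider a bipartite multigraph with at most $n$ vertices and a random sign $Z_v$ at each vertex. Its edges have distinct labels $T_e$, which are all singletons or all pairs of indices. Suppose that:*

- *at each vertex, each index occurs in at most $\Delta\ge1$ incident labels;*
- *$|\mathbb E[V^{T_e}Z_uZ_v]|\ge\eta$ for each edge $e$ with endpoints $u,v$.*

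*Then the number of edges is at most $C_\ell\Delta\eta^{-\ell}n^{1+2/\ell}$.*

*Proof.* Let $g$ be the number of edges divided by $n$. We may assume $g\ge8\ell^2\Delta\eta^{-\ell}$. Repeatedly deleting vertices of degree less than $g$ leaves a nonempty subgraph of minimum degree at least $g$. Work in this subgraph, with edge set $E$. Put $w_e=\pm V^{T_e}Z_uZ_v$, with the sign chosen so that $\mathbb Ew_e\ge\eta$.

Let $v_0,e_1,\dots,e_\ell,v_\ell$ be a stationary random walk, which chooses an incident edge uniformly at each step. At each sample point, define a symmetric matrix and a unit vector by
$$A_{u,v}=\frac{\sum_{e\text{ joining }u,v}w_e}{\sqrt{\deg u\,\deg v}},\qquad\psi_v=\sqrt{\frac{\deg v}{2|E|}}.$$
Since $\ell$ is even, the spectral theorem and Jensen's inequality give
$$\mathbb E_{\rm walk}\prod_{t=1}^\ell w_{e_t}=\psi^\top A^\ell\psi\ge(\psi^\top A\psi)^\ell=\Big(\frac1{|E|}\sum_ew_e\Big)^\ell.$$
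Taking expectations and using Jensen's inequality again yields $\mathbb E_{\rm walk}\mathbb E\prod_tw_{e_t}\ge\eta^\ell$. Therefore, with probability at least $\eta^\ell/2$, the walk satisfies
$$\mathbb E\prod_tw_{e_t}\ge\eta^\ell/2.\tag{5}$$

At any step, at most $2\ell$ indices have already been used. The next label contains one of them with probability at most $2\ell\Delta/g$. So the labels fail to be pairwise disjoint with probability at most $2\ell^2\Delta/g\le\eta^\ell/4$.

Each individual walk has probability at most $g^{-\ell}$. Thus at least $\eta^\ell g^\ell/4$ walks satisfy (5) and have disjoint labels. At least a fraction $n^{-2}$ of them share the same endpoints $(v_0,v_\ell)$.

For such a walk, let $T$ be the union of its labels. The interior vertex signs cancel, so (5) gives $|\mathbb E[V^TZ_{v_0}Z_{v_\ell}]|\ge\eta^\ell/2$. Distinct unions satisfy $1\le|T\triangle T'|\le4\ell$. By Lemma 2 there are at most $8\eta^{-2\ell}$ distinct unions. Labels determine edges, so each union comes from at most $(2\ell)!$ of these walks. Hence
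$$\frac{\eta^\ell g^\ell}{4n^2}\le8\,(2\ell)!\,\eta^{-2\ell},$$
and $g\le C_\ell\eta^{-3}n^{2/\ell}$. ∎

**Step 3.** Let $h=\lfloor r/2\rfloor$, and consider the indices with $|F_j|\le2h$. Split $F_j$ into disjoint sets $F_j^1,F_j^2$ of size at most $h$. Join the left vertex $F_j^1$ to the right vertex $F_j^2$ by an edge labeled $\{j\}$, and put $Z_F=X^F$. Lemma 3, with $\Delta=1$ and $n=2(K+1)^h$, bounds the number of these indices by
$$C\eta^{-\ell}K^{h+2h/\ell}.\tag{6}$$
This uses only $(4\ell,\eta^{2\ell}/8)$-orthogonality, and it proves the theorem for even $r$.

**Step 4.** Let $r=2h+1$. By Step 3 we may assume that every $F_j$ has size $r$. Put $w_j=\pm V_jX^{F_j}$ with $\mathbb Ew_j\ge\eta$. Call a pair $\{j,j'\}$ *linked* if $\mathbb Ew_jw_{j'}\ge\eta^2/4$.

Any set of $b\ge b_0=\lceil2/\eta^2\rceil$ indices satisfies
$$\sum_{j\ne j'}\mathbb Ew_jw_{j'}\ge b^2\eta^2-b\ge b^2\eta^2/2.$$
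Unlinked pairs contribute at most $b^2\eta^2/4$. So the set contains at least $b^2\eta^2/8$ linked unordered pairs.

Choose a maximal family of disjoint linked pairs with $|F_j\cap F_{j'}|\ge h+1$. The products $V_jV_{j'}$ are $(4\ell,(\eta/2)^{8\ell})$-orthogonal. Each has absolute inner product at least $\eta^2/4$ with $X^{F_j\triangle F_{j'}}$, a monomial of degree at most $2h$. Since $(\eta/2)^{8\ell}\le(\eta^2/4)^{2\ell}/8$, the bound (6) applies with $\eta^2/4$ in place of $\eta$. The family therefore has at most $C\eta^{-2\ell}K^{h+2h/\ell}$ pairs.

Remove these pairs, and let $m'$ indices remain. By maximality, every $(h+1)$-set is contained in fewer than $b_0$ of the remaining $F_j$.

**Step 5.** Write each remaining set as a disjoint union $F_j=\{a_j\}\cup F_j^1\cup F_j^2$, with $|F_j^1|=|F_j^2|=h$. For every linked pair $j<j'$ with $a_j=a_{j'}$, join the left vertex $(F_j^1,F_{j'}^1)$ to the right vertex $(F_j^2,F_{j'}^2)$ by an edge labeled $\{j,j'\}$. Put $Z_{(F,F')}=X^FX^{F'}$. The product attached to this edge is $\pm w_jw_{j'}$, because $X_{a_j}^2=1$.

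Fix a vertex $(F,F')$ and an index $j$. If $\{j,j'\}$ labels an incident edge, then $F_{j'}$ contains an $(h+1)$-set equal to $\{a_j\}\cup F$ or $\{a_j\}\cup F'$. We may therefore take $\Delta=2b_0$.

If $m'<2Kb_0$, we are done. Otherwise, group the indices by $a_j$. At least $m'/2$ of them lie in groups of size at least $b_0$. Step 4 and the Cauchy–Schwarz inequality then give at least $\eta^2m'^2/(32K)$ edges. Lemma 3, with $\eta^2/4$ and $n=2K^{2h}$, yields
$$\frac{\eta^2m'^2}{32K}\le C\eta^{-2\ell-2}K^{2h+4h/\ell}.$$
Thus $m'\le C\eta^{-\ell-2}K^{r/2+r/\ell}$, which completes the proof. ∎

## Appendix 2: Proof of Theorem 2

**Step 1.** We show that the residuals are nearly orthogonal, and that a poorly fitted item leaves a residual correlated with a monomial.

**Lemma 4.** *Run Algorithm 1 in an item order independent of the responses. There is a constant $C_0$, depending only on the order of the algorithm and on $|\mathcal H|$, such that with probability at least $1-1/(4NJ)$ every item satisfies*
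$$\max_{\phi\in\Phi_j}|\langle V_j,\phi\rangle|\le C_0\lambda,\tag{7}$$
$$\|\mu_j-\hat\mu_j\|^2\le2B\max_{|F|\le r}|\langle V_j,X^F\rangle|+C_0B\lambda.\tag{8}$$

*Proof.* The claim is trivial if $\lambda=1$. Otherwise $\sqrt{\log(NJ)/N}\le4\lambda^2$.

Condition on the item order and on everything computed before item $j$. Then $\Phi_j$ is fixed, and $W_j=Y_j-\mu_j$ has independent, bounded, mean-zero entries. Let $\mathcal M$ be the set of vectors reachable from zero by at most $\lambda^{-2}$ updates, with arbitrary choices of tests and signs. This set is fixed, and $\log|\mathcal M|\le C\lambda^{-2}\log(NJ)$.

Write $p=(p_j(x_i))_{i\le N}$, whose entries lie in $[-B,B]$. Hoeffding's inequality and a union bound give
$$|\langle W_j,\phi\rangle|\le C\lambda\qquad\text{for all }\phi\in\{p/B\}\cup\{\operatorname{sgn}(u-t):u\in\mathcal M,\ t\in\mathcal G\}.$$
Conditionally on $Y_j$, the same inequality gives
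$$|\langle2V_j-(Y_j-\hat\mu_j),\phi\rangle|\le C\lambda\qquad\text{for all }\phi\in\Phi_j\cup\{p/B\}.$$
For large $C$, the total failure probability for item $j$ is at most $1/(4NJ^2)$. Together with the stopping rule, these bounds give (7) and
$$\max_{t\in\mathcal G}|\langle\mu_j-\hat\mu_j,\operatorname{sgn}(\hat\mu_j-t)\rangle|\le C\lambda,\qquad\langle\mu_j-\hat\mu_j,p\rangle\le2\langle V_j,p\rangle+CB\lambda.\tag{9}$$

Keep $\sigma_j$ on $[-B,B]$ and continue it with slope 1 outside. For $t\in\mathcal G$, let $\psi(t)$ be the least solution of $\sigma_j(z)=t$. Then $\psi$ is nondecreasing and $|\psi|\le B+2$. Since $\sigma_j$ is nondecreasing and 1-Lipschitz,
$$\|\mu_j-\hat\mu_j\|^2\le\langle\mu_j-\hat\mu_j,\ p-\psi(\hat\mu_j)\rangle.\tag{10}$$
For $u\in\mathcal G$ we have
$$\psi(u)=\frac{\psi(1)+\psi(-1)}2\operatorname{sgn}(u+1)+\sum_{t\in\mathcal G,\ t>-1}\frac{\psi(t)-\psi(t-\lambda)}2\operatorname{sgn}(u-t).$$
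The absolute values of the coefficients sum to at most $B+2$. Substituting (9) in (10) and expanding $p$ proves (8). ∎

**Step 2.** In a product of at most $D$ distinct residual vectors, consider the factor $V_j$ that was fitted last. The product of the others belongs to $\Phi_j$. By (7), the residuals are $(D,C_0\lambda)$-orthogonal.

We may assume $t\le1$. Put $\eta=t/B$. The lower bound on $t$ ensures $C_0\lambda\le(\eta/2)^D$, and hence $C_0B\lambda\le2t$. An item counted in (2) has $\|\mu_j-\hat\mu_j\|^2>4t$. By (8), $|\langle V_j,X^F\rangle|\ge\eta$ for some $|F|\le r$. Theorem 1 now gives (2).

Finally, integrate the proportion of items with error above $t$. For $D\ge2$, $\int_0^\infty\min(1,at^{-D})\,dt\le2a^{1/D}$. This gives (3). Neither step used that the profiles are binary. ∎

## Appendix 3: Proof of Theorem 3

**Outline of proof idea.** An accurately fitted item puts approximations of its attributes into the pool. Theorem 1 then applies to the remaining attributes alone, and after boundedly many rounds none remain (Step 1). Step 2 identifies the Q-matrix. Steps 3 and 4 bound the noise in the semidefinite program, and Step 5 shows that its rounding is exact.

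By Lemma 1, $B$ depends only on $s$. Distinct values of $f_j$, which we call its *levels*, differ by at least $2\delta$. Also $K\le sJ$. Choose a constant $\eta_*>0$ so small that $\zeta=64\eta_*/\delta^2$ satisfies
$$\zeta\le\frac\rho{8s},\qquad\frac2\rho\big(\sqrt{\eta_*}+2s\zeta\big)\le\frac\delta2.\tag{11}$$
By enlarging $C$ in (4), we can make $\lambda$ smaller than any prescribed constant.

**Step 1.** We prove that every retained fit satisfies
$$\|\hat\mu_j-\mu_j\|^2\le\eta_*.\tag{12}$$
The two runs are symmetric, so consider the forward run. Put $M=\lceil2/\epsilon\rceil$. Divide the time interval $[0,1/2]$ into $M$ equal blocks, and call $(1/2,1]$ block $M+1$. By the Chernoff bound and (4), each block of each run contains at least $d/(4M)$ items of every $I_k$, except with probability $1/(4NJ)$. Assume this event and the conclusion of Lemma 4 for both runs.

Set $\beta=64rB/\delta^2$ and $\eta_t=\eta_*\beta^{t-M-1}$. Call an item in block $t$ *accurate* if $\|\hat\mu_j-\mu_j\|^2\le\eta_t$. Let $U_t$ be the set of attributes required by no accurate item in blocks $1,\dots,t$, with $U_0=[K]$.

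Suppose $k\notin U_{t-1}$, and take an earlier accurate item that requires $k$. The $\delta/2$-neighborhoods of its levels are at least $\delta$ apart, so no interval defining $\mathcal H$ meets two of them. Hence some $h\in\mathcal H$ returns $x_{i,k}$ whenever $|\hat\mu_{i,j}-\mu_{i,j}|\le\delta/2$. At the start of block $t$, the pool therefore contains a vector $X_k'$ that differs from $X_k$ in at most a fraction $4\eta_{t-1}/\delta^2$ of its entries.

Let $j$ be an inaccurate item in block $t$. For small $\lambda$, (8) gives a set $F_j$ with $|F_j|\le r$ and $|\langle V_j,X^{F_j}\rangle|\ge\eta_t/(4B)$. Define $V_j'=V_j\prod_{k\in F_j\setminus U_{t-1}}X_k'$. Then
$$|\langle V_j',X^{F_j\cap U_{t-1}}\rangle|\ge\frac{\eta_t}{4B}-\frac{8r\eta_{t-1}}{\delta^2}=\frac{\eta_t}{8B}.\tag{13}$$
A product of at most $D$ distinct $V_j'$ equals its last residual times at most $(r+1)D-1$ earlier pool vectors. By (7), the $V_j'$ are $(D,C_0\lambda)$-orthogonal.

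If $U_{t-1}$ is empty, this contradicts (13) for small $\lambda$. In that case every item in block $t$ is accurate.

Otherwise, Theorem 1 bounds the number of inaccurate items in block $t$ by $C_1|U_{t-1}|^{r/2+\epsilon/2}$, where $C_1$ does not depend on the constant in (4). Every item of this block that requires an attribute of $U_t$ is inaccurate. Therefore
$$\frac{|U_t|\,d}{4Ms}\le C_1|U_{t-1}|\,K^{r/2-1+\epsilon/2}.$$
By (4), $|U_t|\le\frac12K^{-\epsilon/2}|U_{t-1}|$. Hence $U_M$ is empty, and every item in block $M+1$ is accurate. This proves (12).

**Step 2.** Fix an item. By (12), all but $\zeta N$ subjects have fitting error at most $\delta/8$. These subjects are typical, since each pattern has at least $(\rho-\zeta)N$ of them. Conversely, $\zeta<\rho/2$, so each typical subject has a fitted value within $3\delta/8$ of a level.

Typical subjects near the same level differ by at most $3\delta/4$, and those near different levels differ by at least $5\delta/4$. The cells therefore correspond bijectively to the patterns on $S_j$, with at most $\zeta N$ subjects misplaced.

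It follows that the candidates of item $j$ correspond to the nonconstant sign functions $b$ of its attributes. Each differs from $(b(x_i))_i$ in at most $\zeta N$ entries. By Assumption 2, two different functions of at most $s$ attributes each disagree on at least $\rho N$ subjects. Thus two candidates are equivalent exactly when they represent the same function.

If $b$ depends on precisely the attributes in $F$, its item set is $\bigcap_{k\in F}I_k$. By Assumption 3, this set is maximal exactly when $|F|=1$, that is, when $b(x)=\pm x_k$. So $K$ and the Q-matrix are recovered.

After relabeling and changing signs, each $\tilde X_k$ differs from $X_k$ in at most $\zeta N$ entries. The mean defining $\tilde f_j(z)$ includes at least $\rho N/2$ subjects, of whom at most $s\zeta N$ have another true pattern. By (11) and (12),
$$\max_{j,z}|\tilde f_j(z)-f_j(z)|\le\delta/2.\tag{14}$$

In particular, all patterns are ordered correctly. The problem defining $\hat p_j$ is feasible by Assumption 1. Its solution is unique and commutes with permutations and sign changes of the attributes. In the true coordinates, $\hat p_j$ therefore equals a nonrandom polynomial $p_j^*$ determined by the ordering of $f_j$. There are finitely many orderings, so its coefficients are bounded in terms of $s$.

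**Step 3.** We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1). It states that if $A_j$ are symmetric $n\times n$ martingale differences with $A_j^2\preceq\Sigma_j$ for nonrandom $\Sigma_j$, then
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jA_j\Big)\ge t\Big\}\le n\exp\Big\{-\frac{t^2}{8\|\sum_j\Sigma_j\|_{\rm op}}\Big\}.$$

**Lemma 5.** *Let $w_j\in[-1,1]$ be independent with mean zero. Let $B_j$ be a rectangular matrix depending on $w_1,\dots,w_{j-1}$, with $|B_j|\le H_j$ entrywise for a nonrandom $H_j$. There are $n$ rows and columns in total, and $h_{j,v}$ is the sum of $H_j$ along the row or column $v$. Suppose nonrandom $G>0$ and $\Gamma_v>0$ satisfy*
$$\sum_jh_{j,v}\le\Gamma_v,\qquad\max_jh_{j,v}\le\Gamma_v/G.$$
*Then, with probability at least $1-ne^{-t^2G/8}$, all pseudo-expectations and all functions $g_v$ of degree at most $s$ satisfy*
$$\sum_jw_j\sum_{u,v}B_j(u,v)\,\tilde{\mathbb E}[g_ug_v]\le\frac t2\sum_v\Gamma_v\,\tilde{\mathbb E}g_v^2,$$
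*where the last sum runs over both rows and columns.*

*Proof.* Let $\Gamma=\operatorname{diag}(\Gamma_v)$ and
$$\bar B_j=\Gamma^{-1/2}\begin{pmatrix}0&B_j\\B_j^\top&0\end{pmatrix}\Gamma^{-1/2}.$$
The Cauchy–Schwarz inequality in each row gives $z^\top\bar B_j^2z\le G^{-1}\sum_vh_{j,v}z_v^2/\Gamma_v$. These diagonal bounds sum to at most $G^{-1}I$. So $\sum_jw_j\bar B_j\preceq tI$ with the stated probability. On this event, the difference between the two sides of the claim is the pseudo-expectation of a sum of squares. ∎

**Step 4.** Fix subject $i$, and let $y_k=(1-x_{i,k}x_k)/2$. As a function of $x$, this indicates an error in attribute $k$. Put $\Omega=\sum_kd_k\tilde{\mathbb E}y_k$.

A nonnegative function of at most $s$ coordinates is the square of such a function, so its pseudo-expectation is nonnegative. In particular,
$$0\le\tilde{\mathbb E}(y^F)^2=\tilde{\mathbb E}y^F\le\tilde{\mathbb E}y_k\qquad(k\in F,\ |F|\le s).\tag{15}$$

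**Lemma 6.** *Fix $1\le q\le s$ and $\xi\in(0,1)$. Let $F_j$ be nonrandom $q$-sets such that each $k$ lies in at most $d_k$ of them. Let $w_j\in[-1,1]$ be independent with mean zero. If $\Lambda\ge\log(2K)$ and $d\ge C(s,\xi)\Lambda\max(1,K^{q/2-1})$, then with probability at least $1-e^{-\Lambda}$ every pseudo-expectation satisfies*
$$\sum_jw_j\tilde{\mathbb E}y^{F_j}\le\xi\Omega.$$

*Proof.* For $q=1$, Hoeffding's inequality gives $\sum_{j:F_j=\{k\}}w_j\le\xi d_k$ for all $k$, which suffices.

Let $q\ge2$. Set $\xi_0=\xi/5$ and $t=\xi_0^2$. Choose an integer $G=O(\Lambda)$ with $2K^se^{-t^2G/8}\le e^{-\Lambda}/2$. We may assume $d\ge GK^{q/2-1}$ and $d\ge1/t$. By (15), $\sum_j\tilde{\mathbb E}y^{F_j'}\le\Omega$ for any nonempty subsets $F_j'\subseteq F_j$.

*Even degree, $q=2h$.* Split $F_j$ into $h$-sets $F_j^1,F_j^2$. Let $B_j=H_j$ have a single entry 1, at $(F_j^1,F_j^2)$. Take $g_v=y^v$ and $\Gamma_v=\sum_jh_{j,v}+G$. On each side of the matrix,
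$$\sum_v\Gamma_v\tilde{\mathbb E}y^v\le\Omega+GK^{h-1}\sum_k\tilde{\mathbb E}y_k\le2\Omega.$$
Lemma 5 gives the bound $2t\Omega$.

*Odd degree, $q=2h+1$.* Repeatedly remove groups of $G$ indices whose sets contain a common $(h+1)$-set. For a removed index, use that common set as its row and the rest of $F_j$ as its column. Each row that occurs has total sum at least $G$, so we can take $\Gamma_v=\sum_jh_{j,v}$ on rows. Treat columns as in the even case. The removed indices contribute at most $2t\Omega$.

Every $(h+1)$-set lies in fewer than $G$ of the remaining sets. Write these as disjoint unions $F_j=\{a_j\}\cup F_j^1\cup F_j^2$ with halves of size $h$. Put $Z_a=\sum_{j:a_j=a}w_jy^{F_j^1}y^{F_j^2}$. Expanding $\tilde{\mathbb E}(2\xi_0d_ay_a-Z_a)^2\ge0$ gives
$$\sum_a\tilde{\mathbb E}[y_aZ_a]\le\xi_0\Omega+\frac1{4\xi_0}\sum_a\frac{\tilde{\mathbb E}Z_a^2}{d_a}.\tag{16}$$
The diagonal terms of the last sum total at most $\Omega/d\le t\Omega$.

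For the off-diagonal terms, index rows and columns by ordered pairs of $h$-sets, and put $g_{(F,F')}=y^{F\cup F'}$. With $e_v$ denoting a coordinate vector, let
$$B_j=\frac1{d_{a_j}}\sum_{j'<j,\ a_{j'}=a_j}w_{j'}\,e_{(F_j^1,F_{j'}^1)}\,e_{(F_j^2,F_{j'}^2)}^\top.$$
Define $H_j$ by replacing each $w_{j'}$ by 1. The indices $j'$ contributing to one row or column of $H_j$ all contain a common $(h+1)$-set. Hence $h_{j,v}\le G/d$, and we may take $\Gamma_v=\sum_jh_{j,v}+G^2/d$.

The entries of each $H_j$ sum to at most 1. So (15) gives, on each side,
$$\sum_v\Gamma_v\tilde{\mathbb E}g_v^2\le\Omega+\frac{G^2K^{2h-1}}d\sum_k\tilde{\mathbb E}y_k\le2\Omega.$$
The off-diagonal terms equal twice the bilinear form in Lemma 5, so they total at most $4t\Omega$. Thus (16) is at most $\frac94\xi_0\Omega$. Adding the removed indices gives at most $\xi\Omega$. ∎

**Step 5.** Put $G_j=\Psi_j-\mu_{i,j}p_j^*$ and $W_{i,j}=Y_{i,j}-\mu_{i,j}$. Then
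$$\mathcal L_i(x)-\mathcal L_i(x_i)=\sum_j\{G_j(x)-G_j(x_i)\}-\sum_jW_{i,j}\{p_j^*(x)-p_j^*(x_i)\}.\tag{17}$$

By (14), each midpoint used to define $\Psi_j$ lies between the two corresponding true levels, at least $\delta/2$ from both. Hence $G_j$ increases by at least $\delta/2$ at each step away from the true pattern in the ordered list. Therefore
$$G_j(x)-G_j(x_i)\ge\frac\delta{2s}\sum_{k\in S_j}y_k.$$
This inequality involves at most $s$ coordinates. So the first sum in (17) has pseudo-expectation at least $\delta\Omega/(2s)$.

Each $p_j^*(x)-p_j^*(x_i)$ is a combination of monomials $y^F$ with $F\subseteq S_j$ and $1\le|F|\le r$. Its coefficients are nonrandom and bounded in terms of $s$. The second sum in (17) thus splits into at most $r2^s$ sums, each a constant multiple of a sum covered by Lemma 6. Apply that lemma with small $\xi$ and with $\Lambda$ a large multiple of $\log(NJ)$. By (4), except with probability $1/(4NJ)$, all subjects and all pseudo-expectations satisfy
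$$\tilde{\mathbb E}\mathcal L_i-\mathcal L_i(x_i)\ge\frac\delta{4s}\,\Omega.$$

Evaluation at $x_i$ is feasible. A solution within 1 of the optimum therefore has $\tilde{\mathbb E}y_k\le4s/(\delta d)<1/2$ for every $k$, which means $\hat x_{i,k}=x_{i,k}$. The four exceptional events have total probability at most $1/(NJ)$. ∎

## Appendix 4: Proof of Theorem 4

**Part (a).** Let $n=\lfloor K/2\rfloor$. For large $K$ we have $J\le n^{r/2-\epsilon/2}$, so Hypothesis 1 applies to $J$ noisy $r$-parities $(F_j,b_j)$ of a secret $x^*\in\{-1,1\}^n$. Put $c=1/(4r)$ and
$$f_j(x)=c\Big\{\sum_{k\in F_j}(x_k+x_{n+k})+x^{F_j}\Big\}.$$
These items are monotone and have order at most $r$, with $B=1$ and $s=2r$. We use profiles with $x_{i,n+k}=-x_{i,k}$, so that $\mu_{i,j}=c\,x_i^{F_j}$. If $K$ is odd, the last attribute is unused.

Choose $i^*\in[N]$ and $j^*\in[J]$ uniformly. Give each subject other than $i^*$ independent uniform values of the first $n$ attributes, and simulate its responses. For subject $i^*$, let $Y_{i^*,j}$ equal $b_j$ with probability $2c$, and a fresh uniform sign otherwise. If the parities are genuine, these are responses of a subject with profile $(x^*,-x^*)$. The pair $(i^*,j^*)$ is then independent of the model and the data.

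Now replace $Y_{i^*,j^*}$ by a fresh uniform sign and run the estimator, truncated to $[0,1]$. Given the model and $(i^*,j^*)$, the replacement multiplies the probability of any data set by at most $1/(1-c)\le2$. Let $\mathcal R$ be the maximal risk of the estimator and $\hat\mu=2\hat P-1$. It follows that
$$\mathbb E(\hat\mu_{i^*,j^*}-\mu_{i^*,j^*})^2\le8\mathcal R.$$

Accept with probability $(1+b_{j^*}\hat\mu_{i^*,j^*})/2$. The estimator's input does not use $b_{j^*}$. For uniform signs, the acceptance probability is therefore $1/2$. For genuine parities,
$$\mathbb E[b_{j^*}\hat\mu_{i^*,j^*}]=\tfrac12\,\mathbb E\big[(x^*)^{F_{j^*}}\hat\mu_{i^*,j^*}\big]\ge\tfrac12\big(c-\sqrt{8\mathcal R}\big).$$
Hypothesis 1 forces $\liminf\mathcal R\ge c^2/8=1/(128r^2)$. For the class with $s=r$, use $f_j(x)=c\,x^{F_j}$ in the same argument.

**Part (b).** *Step 1: the items.* Let $s=r+1$ and $c=2^{-s-2}$. Put $\tau=0$ for odd $r$ and $\tau=2^{-s-1}$ for even $r$. For $z\in\{-1,1\}^s$, define
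$$\chi(z)=\prod_{k=1}^sz_k,\qquad u(z)=\sum_{k=1}^s2^{k-1}z_k,\qquad g(z)=c\,u(z)\{\chi(z)-\tau\}.$$
The function $g$ has degree $r$, and its coefficients have absolute sum at most $1/2$.

The values of $u$ are distinct odd integers, and $|\tau u|<1/2$. Hence $|g(z)-g(z')|\ge c$ when $z'\ne\pm z$. Also $|g(z)-g(-z)|$ is at least $2c$ for odd $r$, and at least $2c\tau$ for even $r$.

Let $S$ be an ordered $s$-tuple of distinct attributes, let $e\in\{-1,1\}^s$, and let $\circ$ denote the entrywise product. By the above, the item $f(x)=g(e\circ x_S)$ satisfies Assumption 1 with $\delta=2^{-2s-3}$.

*Step 2: the reduction.* Let $x^*\in\{-1,1\}^K$ be the secret, and write $z=e\circ x^*_S$. We generate independent triples $(S,e,Y)$ whose density relative to the uniform law is
$$\{1+\tau\chi(z)\}\{1+Yg(z)\}=1+\tau\chi(z)+\sum_{k=1}^sc_kY\prod_{l\ne k}z_l,\qquad c_k=c(1-\tau^2)2^{k-1}.\tag{18}$$
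Since $2\tau+2\sum_kc_k\le1$, each triple can be drawn from at most one fresh parity as follows.

- With probability $2\tau$, take an $(r+1)$-parity $(F,b)$. Order $F$ uniformly to obtain $S$, draw $e$ uniformly subject to $\prod_le_l=b$, and draw $Y$ uniformly.
- With probability $2c_k$, take an $r$-parity $(F,b)$. Put a uniform attribute outside $F$ in position $k$, and put $F$ in uniform order in the other positions. Draw $e$ uniformly and set $Y=b\prod_{l\ne k}e_l$.
- Otherwise, draw the triple uniformly.

By the left side of (18), $Y$ has mean $g(z)$ given $(x^*,S,e)$. So $J$ triples give $J$ items together with the responses of a subject with profile $x^*$. Add $N-1$ subjects with independent uniform profiles, and simulate their responses.

*Step 3: the test.* The tuples $S$ are independent and uniform. For $k\ne k'$, $|I_k\setminus I_{k'}|$ is binomial with mean $(1-o(1))sJ/K$. By the Chernoff bound, with probability $1-o(1)$ all these counts exceed $K^{r/2-1-\epsilon}$. This gives Assumption 3 and the bound on $d$.

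If $N\ge C\log K$, the Chernoff bound also gives Assumption 2 with $\rho=2^{-2s-1}$, with probability $1-o(1)$. With the same probability, the attribute columns restricted to the simulated subjects are distinct up to sign.

Suppose an estimator recovers the profiles with probability at least $1/2$ in every such model, for infinitely many $K$. The simulated profiles determine its permutation and signs. We thus obtain a vector $\hat x$ equal to $x^*$ with probability at least $1/2-o(1)$.

Accept if the $J$ given $r$-parities satisfy $\sum_jb_j\hat x^{F_j}\ge J/4$. For genuine parities, this happens with probability at least $1/2-o(1)$. For uniform signs, the probability that any vector passes is at most $2^Ke^{-J/32}=o(1)$, because $J/K\to\infty$. This contradicts Hypothesis 1. ∎
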